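# Instability and loss of order in the transport of edges by piecewise linear reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Volume-of-fluid schemes transport a set by repeatedly reconstructing its edge from cell averages. Reconstructions that are exact for straight edges are commonly regarded as giving second order schemes. We show that this is false for ELVIRA, LVIRA and the centered-column rule, which is the conservative form of the ENO-EA edge estimator. The failure occurs on square grids, with constant velocity and exact unsplit transport. For an open dense set of Courant vectors, some straight edge is exponentially unstable. There is then a $C^\infty$ domain for which, for all small dyadic $h$, the largest error in time is at least $ch$ in the Hausdorff distance and $ch|\log h|^{-2}$ in $L^1$. For LVIRA and centered columns, and a residual set of Courant vectors, the Hausdorff error fails to be $O(h^2)$ for every disc. The cause is a resonance between the edge and the grid. We also show that limiting the normals, with a stencil about $h^{-1/2}$ cells wide, gives an $L^1$ error $O(h^{3/2})$ for planar $C^3$ domains, smooth incompressible flows and quasi-uniform meshes.

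## 1. Introduction

### 1.1 Background and motivation

Harten [6] introduced subcell resolution in order to keep discontinuities sharp while they are transported. The ENO-EA procedure of Arandiga, Cohen, Donat, Dyn and Matei [1] carries the idea to two dimensions. In each cell that meets an edge, it estimates a line from sums of cell averages. Its authors name the computation of interfaces in PDEs as a natural application. In that setting, reconstruction by lines is the basis of the piecewise linear volume-of-fluid method.

The accuracy of such methods has been approached in several ways.

- Pilliod and Puckett [7] proposed exactness on straight edges as the design criterion for second order accuracy. Their rules LVIRA and ELVIRA satisfy it, and second order is observed in their experiments.
- For a single reconstruction from exact averages, second order estimates are proved in [1, 2, 8].
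- The error of advection algorithms is analyzed in [9, 14, 15] by separating the part due to transport from the part due to reconstruction. As noted in [9], passing from one step to many requires control of how the reconstruction reacts to earlier errors.

A computation involves about $h^{-1}$ reconstructions, each with an error of order $h^2$. Second order convergence therefore needs both cancellation and stability. We consider a situation in which the transport is exact, and show that stability fails. To our knowledge, this instability has not been identified before.

### 1.2 The schemes

Consider the grid of squares of side $h$, and the cell averages of the indicator function of a set $E$. A cell is *mixed* if its average lies strictly between $0$ and $1$. The reconstruction $\mathcal R_hE$ agrees with $E$ on the other cells. On a mixed cell it is a half-plane with the correct average on that cell.

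The direction of this half-plane is computed from the surrounding $3\times3$ block. Let $H_{-1},H_0,H_1$ be the sums of the averages in the three columns. If the bottom row is fuller than the top row, the *column candidates* are the lower half-planes with slopes
$$H_0-H_{-1},\qquad \tfrac12(H_1-H_{-1}),\qquad H_1-H_0 .$$
The opposite case and the three *row candidates* are defined by symmetry. The *residual* of a half-plane is the Euclidean distance between its nine averages and the data. We study three rules.

1. **CC** (centered columns, see [11]) takes the centered difference of the column sums or of the row sums, whichever is smaller in absolute value. For a two-valued image, this is the slope given by formula (58) of [1]. Here the line is then shifted in each cell so as to conserve area.
2. **ELVIRA** [7] takes the one of the six candidates with the smallest residual.
3. **LVIRA** [7] minimizes the residual over all directions.

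Ties may be broken in any way that depends only on the nine averages. For a Courant vector $(a,b)\in(0,1)^2$ and time step $h$, the scheme and the exact solution are
$$E^0=\mathcal R_h\Omega,\qquad E^{n+1}=\mathcal R_h\big(E^n+h(a,b)\big),\qquad \Omega^n=\Omega+nh(a,b). \tag{1}$$
We measure the error by the area $|E^n\triangle\Omega^n|$ and, as in [1], by the Hausdorff distance $d(E^n,\Omega^n)$ between the graphs of the indicator functions. A point of $E^n\triangle\Omega^n$ at distance $t\le1$ from $\partial\Omega^n$ forces $d(E^n,\Omega^n)\ge t$.

### 1.3 Objectives and outline of the paper

Our main result says that none of these schemes has an order larger than one.

**Theorem 1** *There is an open dense set $\mathcal U\subset(0,1)^2$ such that the following holds for each of the three rules and each $(a,b)\in\mathcal U$.*

*(i) There are a slope $s$, an integer $L$ with $sL\in\mathbb Z$, a phase $\varphi$ and constants $\varepsilon_0,C>0$ with the following property. For $h=1$ and every small $\eta>0$, the scheme (1) started from*
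$$\{y<sx+\eta\cos(2\pi x/L+\varphi)\}$$
*makes an error larger than $\varepsilon_0$ in the area of a column, at some step $n\le C\log(1/\eta)$.*

*(ii) There are a bounded $C^\infty$ domain $\Omega$ and $c>0$ such that, for every $T>0$ and all sufficiently small $h=2^{-j}$,*
$$\max_{nh\le T}d(E^n,\Omega^n)\ge ch,\qquad \max_{nh\le T}|E^n\triangle\Omega^n|\ge \frac{ch}{|\log h|^2}. \tag{2}$$

The domain in (ii) is specially constructed. A weaker loss already occurs in the standard test case.

**Theorem 2** *For CC and LVIRA there is a dense $G_\delta$ set of Courant vectors in $(0,1)^2$ such that, for every disc $\Omega$ and every $T>0$,*
$$h^{-2}\max_{nh\le T}d(E^n,\Omega^n)\to\infty\qquad(h\to0).$$

The mechanism can be described informally as follows. While an edge stays in one row of cells, its heights obey Fromm's scheme [4]. At wave number $\xi$, this scheme has dispersion of order $\xi^3$ and damping of order $\xi^4$. Each crossing of a horizontal grid line alters the dispersion, by an amount that depends on where the crossing falls in its cell. The crossings thus create a travelling modulation of the dispersion. If it has twice the wave number and twice the frequency of a long wave, it amplifies that wave, and the damping can be too weak to prevent this.

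Parametric resonance and the averaging method used to study it are classical [10]. Instabilities of linear slope reconstructions on irregular meshes are studied in [5]. In our case the grid is uniform, and the irregular mesh is the one it induces on the edge.

In §2 we reduce the schemes near a step image to a one-dimensional recursion. The resonance is analyzed in §3, and Theorems 1 and 2 are proved in §4. In §5 we add a limiter with a wide stencil and prove order $3/2$ in $L^1$ (Theorem 3).

## 2. The reconstruction near a step image

### 2.1 Cuts and primitives

In §2 and §3 we take $h=1$, $a\ne\frac12$ and $0<s\le\frac1{100}$. Constants are locally uniform in $a$. They are independent of $s$ unless a subscript says otherwise.

After $n$ steps, the line $y=s(x-x_0)$ has become the graph of
$$\ell_n(x)=s(x-x_0-nw),\qquad w:=a-b/s .$$
It meets the horizontal grid lines at the abscissas
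$$\mathcal C_n=x_0+nw+s^{-1}\mathbb Z,$$
which we call *cuts*. A column $[k,k+1]$ is *regular* if its distance from the cuts is at least $2$.

Fix $n$ and write $\ell=\ell_n$. A set $E$ is *$\varepsilon$-close* if it differs from $\{y<\ell\}$ only in the strip $|y-\ell(x)|\le\varepsilon$. We then put
$$v(x)=\int(\chi_E-\chi_{\{y<\ell\}})\,dy,$$
and call any $W$ with $W'=v$ a *primitive* of $E$.

The integers and the cuts divide $\mathbb R$ into intervals $I$. Over each of them the line lies in a single cell $T_I$. Let $x_I$ be the midpoint of $I$ and $v_I$ the mean of $v$ on $I$. For $I\subset[k,k+1]$, with $\Delta$ the forward difference, define
$$\sigma_I^c=\tfrac12\big(\Delta W(k+1)-\Delta W(k-1)\big),\qquad d_I=\tfrac12\Delta^3W(k-1),$$
$$\sigma_I^*=\frac{\sum_{I'}|I'|^2(x_{I'}-x_I)(v_{I'}-v_I)}{\sum_{I'}|I'|^2(x_{I'}-x_I)^2}. \tag{3}$$
The sums run over $I'\subset[k-1,k+2]$. The denominator is at least $\frac14$.

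We use two continuous piecewise quadratic interpolants. The function $\mathcal IW$ interpolates $W$ at the integers and has second derivative $\sigma^c$ on each column. Given slopes $\sigma=(\sigma_I)$, the function $\mathcal I_\sigma W$ interpolates $W$ at the integers and the cuts, and has second derivative $\sigma_I$ on $I$.

**Lemma 1** *Let $E$ be $\varepsilon$-close over a column and its two neighbors, with $\varepsilon$ small depending on $s$. Over that column, $\mathcal R_1E$ is $C\varepsilon$-close. Its primitive $W^R$, normalized to agree with $W$ at the integers, satisfies*
$$W^R=\mathcal I_\sigma W+O_s(\varepsilon^{3/2}). \tag{4}$$
*Here $\sigma=\sigma^c$ for CC and $\sigma=\sigma^*$ for LVIRA. For ELVIRA, $\sigma_I\in\{\sigma_I^c,\sigma_I^c\pm d_I\}$ and*
$$(\sigma_I-\sigma_I^*)^2\le(\sigma_I^c-\sigma_I^*)^2+C_s\varepsilon^3/|I|. \tag{5}$$
*Over a regular column, all three rules give exactly the subgraph of $\ell+(\mathcal IW)'$.*

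**Proof:** A mixed cell $T$ meets the strip. Over its block, the strip therefore stays at distance at least $0.9$ from the top and the bottom. A lower half-plane with slope $s+O(\varepsilon)$ and the correct area in $T$ has the form
$$\{y<\ell+v_T\},\qquad v_T\text{ affine},\quad |v_T|\le C\varepsilon\text{ on the block}. \tag{6}$$
Its residual is $O(\varepsilon)$. This applies to the three column candidates.

Conversely, take a half-plane with residual $O(\varepsilon)$. The length of its vertical section within the block is a monotone function of $x$, affine where it is not $0$ or $3$. Its three column means are within $O(\varepsilon)$ of those for $\ell$. By monotonicity, its values on the middle column lie between the two outer means. So its slope is at most $3s$ in absolute value, it never reaches $0$ or $3$, and it agrees with the section length for $\ell$ up to $O(\varepsilon)$. Since the bottom row is nearly full, the half-plane has the form (6).

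The row candidates have $|dy/dx|\ge\frac13$, so ELVIRA does not select them. Nor does CC, since the centered row difference exceeds $1$ in absolute value. All three rules thus produce a half-plane (6), which proves closeness.

If $x\in I$ is at distance more than $C\varepsilon/s$ from the cuts, the section of the strip $|y-\ell|\le C\varepsilon$ at $x$ lies in $T_I$. The remaining abscissas account for an area $O_s(\varepsilon^2)$. Up to this error, a $C\varepsilon$-close set changes the average of $T_I$ by $\int_Iv$ and leaves the other cells unchanged.

Intervals of length at most $2C\varepsilon/s$ affect (4) only by $O_s(\varepsilon^2)$, whichever slope of size $O(\varepsilon)$ is assigned to them. For a longer $I$, the cell $T=T_I$ is mixed, and the area constraint gives
$$v_T(x)=v_I+\sigma(x-x_I)+O_s(\varepsilon^2/|I|).$$
The squared residual is therefore
$$\sum_{I'}|I'|^2\big(v_{I'}-v_I-\sigma(x_{I'}-x_I)\big)^2+O_s(\varepsilon^3/|I|).$$
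The sum is a quadratic in $\sigma$, minimal at $\sigma_I^*$, with leading coefficient at least $\frac14$. This gives (5) for ELVIRA and $|\sigma-\sigma_I^*|\le C_s\varepsilon^{3/2}|I|^{-1/2}$ for LVIRA. Changing the slope on $I$ by $t$ changes the primitive by at most $|t||I|^2/8$, so (4) follows.

For a regular column none of the remainders occurs, and $\sigma^*=\sigma^c$. ◇

### 2.2 Regular columns

Away from the cuts, one time step acts on the values $V_k=W(k)$ by Fromm's scheme $(SV)_k=\mathcal IW(k-a)$. With $\bar a=a(1-a)$, its symbol is
$$g(\xi)=e^{-i\xi/2}\Big[\cos\tfrac\xi2\,\big(1+2\bar a\sin^2\tfrac\xi2\big)+i(1-2a)\sin\tfrac\xi2\Big].$$
We find $|g|^2=1-4\bar a(1-\bar a)\sin^4\frac\xi2-4\bar a^2\sin^6\frac\xi2$. Hence
$$|1-2a|\le|g(\xi)|\le e^{-c\xi^4}\qquad(|\xi|\le\pi). \tag{7}$$
Expansion at the origin gives
$$\log g(\xi)=-ia\xi-i\beta\xi^3-\alpha\xi^4+O(\xi^5),\qquad \alpha=\frac{\bar a(1-\bar a)}8,\quad \beta=\frac{\bar a(1-2a)}{12}\ne0. \tag{8}$$

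The operator $\mathcal I$ reproduces quadratics, and $\mathcal I(x^3)=x^3-B(\{x\})$. Here $B(x)=x(x-\frac12)(x-1)$ and $\{x\}$ is the fractional part. Up to a quadratic, cubic data are therefore turned by one step into the primitive
$$W_*(x)=x^3-B(\{x-a\})-B(a),$$
which equals $x^3$ at the integers.

### 2.3 The defect created by a cut

Place a cut at $p\in[0,1)$. Its *defect* is the deviation from Fromm's scheme,
$$f_k=W^R(k-a)-\mathcal IW(k-a),\qquad -1\le k\le3 .$$
These indices account for all the nearby columns that are not regular.

**Lemma 2** *Suppose that, over $[-3,4]$, the set $E$ is $\varepsilon$-close and $v-\kappa W_*'$ is within $D$ of an affine function. Then*
$$f_k=\kappa\,\theta_k(p)+O(D)+O_s(\varepsilon^{3/2}). \tag{9}$$
*The functions $\theta_k$ depend on the rule and are continuous in $a$ and $p\in[0,1]$. Their sum $\Theta=\sum_k\theta_k$ vanishes at $p=0$ and $p=1$, and is not identically zero.*

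**Proof:** For CC and LVIRA, the map $W\mapsto\mathcal I_\sigma W-\mathcal IW$ is linear, vanishes on quadratics, and is bounded by $C\sup|v|$. Let $\theta_k(p)$ be its value on $W_*$ at the point $k-a$. Then (9) follows from (4).

We now compute with $W_*$. Put
$$J=W_*(p)-\mathcal IW_*(p)=B(p)-B(\{p-a\})-B(a)=\begin{cases}3(1-a)p(a-p),&p\le a,\\ -3a(p-a)(1-p),&p\ge a.\end{cases}$$
Let $\Lambda_p$ be the hat function on $[0,1]$ with peak $1$ at $p$. On $I=[x',x'']$ we have
$$\mathcal I_\sigma W_*-\mathcal IW_*=J\Lambda_p+\tfrac12(\sigma_I-\sigma_I^c)(x-x')(x-x''). \tag{10}$$

Subtract $3x-\frac12$ from $W_*'$, which does not change $\sigma^*-\sigma^c$. The mean over column $k$ becomes $3k^2$. The means over the two parts of column $0$ become $\tau(x_I-\frac12)$, where
$$\tau=-\frac{2J}{p(1-p)},\qquad |\tau|\le6\bar a<\frac32 .$$
Set $z=p(1-p)$ and $z'=\frac12z(1-2p)$. Formula (3) gives
$$\sigma^*-\sigma^c=\frac{6z+(9-\tau)z'+\frac12(\tau-6)z^2}{2-2z-2z'+\frac12z^2}\quad\text{on }[1,2], \tag{11}$$
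$$\sigma^*-\sigma^c=\frac{-3p+\frac34\tau p^2}{2+\frac34p^2}\quad\text{on }[p,1]. \tag{12}$$
The values on $[-1,0]$ and $[0,p]$ are obtained by replacing $(p,\tau)$ with $(1-p,-\tau)$ and changing the sign. On the other columns $\sigma^*=\sigma^c$.

Since $z\le\frac14$ and $|z'|\le\frac1{20}$, the numerator in (11) lies in $[-0.76,2.03]$ and the denominator is at least $1.4$. So (11) is less than $\frac32$ in absolute value. The same holds for (12), because $|\tau|<\frac32$. For $W_*$ we have $d_I=3$. By compactness in $p$, there is thus $c>0$ such that the data of the lemma satisfy
$$|\sigma_I^*-\sigma_I^c|\le(\tfrac12-c)|d_I|+CD .$$

If ELVIRA selects a one-sided slope, (5) now gives $2c\,d_I^2\le CD|d_I|+C_s\varepsilon^3/|I|$. In all cases, therefore,
$$|\sigma_I-\sigma_I^c|\le CD+C_s\varepsilon^{3/2}|I|^{-1/2}.$$
So ELVIRA satisfies (9) with the same $\theta_k$ as CC.

Continuity and $\Theta(0)=\Theta(1)=0$ follow from (10)–(12). As $p\to0$, we have $J\Lambda_p(1-a)=3a\bar a\,p+O(p^2)$. The values of $\sigma^*-\sigma^c$ on $[1,2]$ and $[-1,0]$ add up to $\frac92p+O(p^2)$, and the value on $[p,1]$ is $-\frac32p+O(p^2)$. In (10) they are multiplied by $-\frac12\bar a+O(p)$. Hence
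$$\Theta'(0)=3a\bar a\ \text{ for CC and ELVIRA},\qquad \Theta'(0)=3\bar a(a-\tfrac12)\ \text{ for LVIRA}.$$
Both numbers are nonzero. ◇

We extend $\Theta$ to a continuous, nonconstant, $1$-periodic function.

### 2.4 The recursion

Start the scheme from the subgraph of $\ell_0+v^0$, with $v^0$ smooth. Let $W^n$ be the primitive of the set from which $E^n$ is reconstructed, normalized by $W^{n+1}(x)=(W^n)^R(x-a)$. Put
$$V_k^n=W^n(k),\qquad e_n=\sup_k|\Delta V_k^n|,\qquad e_{-1}=\sup|v^0| .$$
Thus $\Delta V^n_k$ is the signed area between $E^n$ and $\{y<\ell_n\}$ in column $k$. For $c\in\mathcal C_n$ and $n\ge1$, set
$$\kappa_c=\tfrac16\Delta^3V^{n-1}_{\lfloor c\rfloor},\qquad D_c=\max_{|k-c|\le6}|\Delta^3V_k^{n-1}-6\kappa_c|,\qquad \theta^c_k=\theta_{k-\lfloor c\rfloor}(\{c\}).$$

**Lemma 3** *Assume that $\operatorname{dist}(w,s^{-1}\mathbb Z)\ge10$. As long as $e_{-1},\dots,e_n$ are below a threshold depending on $s$,*
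$$V^{n+1}=SV^n+\sum_{c\in\mathcal C_n}f^c, \tag{13}$$
*where $f^c$ is supported within distance $3$ of $c$. For $n\ge1$,*
$$f^c=\kappa_c\theta^c+O(D_c)+O_s(e_{n-1}^{3/2}). \tag{14}$$
*For $n=0$, $f^c=O(\sup|(v^0)''|)+O_s(e_{-1}^{3/2})$.*

**Proof:** We argue by induction. Over regular columns, Lemma 1 shows that $E^n$ is the subgraph of $\ell_n+(\mathcal IW^n)'$, so it is $2e_n$-close.

The columns within distance $5$ of $c\in\mathcal C_n$ were regular at step $n-1$. Near $c$, the incoming set is therefore $2e_{n-1}$-close, with primitive $\mathcal IW^{n-1}(\cdot-a)$, and $E^n$ is $Ce_{n-1}$-close. These constants do not depend on $n$, so Lemma 1 remains applicable at the next step.

On the nodes involved, $V^{n-1}$ is within $CD_c$ of a cubic with leading coefficient $\kappa_c$. Lemma 2 then gives (14). For $n=0$ we apply it with $\kappa=0$. ◇

## 3. The resonance

### 3.1 Choice of the slope and the velocity

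Fix $a_0\in(0,1)\setminus\{\frac12\}$ and a quadratic irrational $b_0\in(0,1)$, so that $\operatorname{dist}(\nu b_0,\mathbb Z)\ge c/\nu$ for all integers $\nu\ge1$. With $\Theta$ taken at $a_0$, let
$$\Theta_q=\int_0^1\Theta(x_0+p)e^{-2\pi iqp}\,dp .$$
Neither $\Theta_0$ nor $|\Theta_q|$ depends on $x_0$.

Fix an integer $q\ge1$ and an odd prime $Q>q$. Constants may now depend on $a_0,b_0,q,Q$. We let $L\to\infty$ through the integers with $qL\equiv2\pmod Q$, and put
$$s=Q/L,\qquad \xi=2\pi/L,\qquad \mu=Q/(12\pi).$$
There are $Q$ cuts in each period $L$.

Let $U_L$ be the set of $(a,b)$ with $|a-a_0|<1/L$ and $|b-b_0|<2Q/L$ for which some $\lambda$ satisfies
$$\pi qw-\xi(w-a)+\lambda\in2\pi\mathbb Z,\qquad |\lambda-\beta(a)\xi^3-\mu\Theta_0\xi^4|<\xi^5. \tag{15}$$
This set is open. It is nonempty for large $L$, since $w$ covers an interval of length $4$ as $b$ varies.

For $(a,b)\in U_L$, large $L$ and $1\le\nu\le2L^{1/3}$, the choice of $b_0$ gives
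$$\operatorname{dist}(\mathcal C_{n+\nu},\mathcal C_n)\ge cL/\nu,\qquad |e^{i\nu\xi w}-1|\ge c/\nu. \tag{16}$$
In particular Lemma 3 applies.

In this section $V^n$, $0\le n\le N$, is a real $L$-periodic solution of (13). The sources are periodic and supported as in Lemma 3. We write
$$V_k^n=\sum_{-L/2<j\le L/2}A_j^n\,e^{i(j\xi(k-x_0)-\omega_jn)},\qquad \omega_j=aj\xi+j^3\lambda,$$
and assume that $A_j^0=0$ for $|j|\ge2$. The mode $j=0$ plays no role. The natural time variable is $t=n\xi^4$, so we set
$$\|X\|_N^2=\xi^4\sum_{n\le N}|X_n|^2,\qquad F_n=\xi^{-3}\max_{c\in\mathcal C_n}\max_k|f_k^c| .$$

### 3.2 Short waves

Each cut emits waves of all lengths. We first show that the short ones have little effect on later cuts. Let $P_K$ be the projection onto the modes $|j|>K$, and put $G_0=0$ and
$$G_n=\xi^{-3}\max\big\{|(\Delta^3P_KV^{n-1})_k|:\ \operatorname{dist}(k,\mathcal C_n)\le6\big\}.$$

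**Lemma 4** *For fixed $K\ge1$ and $L\to\infty$,*
$$\|G\|_N\le\big(C/K+o(1)\big)\|F\|_N,$$
*uniformly in $N$, $x_0$ and $(a,b)\in U_L$. The constant $C$ is independent of $K$.*

**Proof:** A source at step $n'$ enters $V^{n-1}$ through $S^\nu$, where $\nu=n-2-n'\ge0$. Let $\nu_0=\lfloor L^{1/3}\rfloor$.

For $\nu<\nu_0$, the sequence $\Delta^3S^\nu f^c$ is supported within $2\nu+6$ of $c$. By (16) it vanishes at the nodes that define $G_n$. There, its projection $P_K$ equals minus its low mode part, which is at most $C_KL^{-4}\max|f^c|$. These delays contribute $o(1)\|F\|_N$.

For $\nu\ge\nu_0$, the kernel from a source node $k'$ to an observed node $k$ is
$$\frac1L\sum_{|j|>K}(e^{ij\xi}-1)^3g(j\xi)^\nu e^{ij\xi(k-k')}.$$
Modulo $L$, the observed nodes form a bounded number of families $k=x_0+nw+mL/Q+o_n$, with $m$ fixed and $|o_n|\le7$. The same holds for the source nodes, with offsets $o'_{n'}$. Fix one family of each kind, and expand $e^{ij\xi o_n}$ and $e^{-ij\xi o'_{n'}}$ in power series. Each term is a convolution in time, composed with two bounded multiplications. The series of norms converges because $|j\xi|\le\pi$.

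By Plancherel's theorem, the norm on $\ell^2$ is therefore at most
$$\sup_{|z|=1}\ \frac CL\sum_{|j|>K}\frac{|j\xi|^3|g(j\xi)|^{\nu_0}}{|z-z_j|},\qquad z_j=g(j\xi)e^{ij\xi w}. \tag{17}$$
By (7), (16) and the Lipschitz continuity of $g$, we have $|z_j-z_{j'}|\ge2c_1L^{-1/4}$ whenever $0<|j-j'|\le L^{1/4}$, for some $c_1>0$.

Fix $z$. The indices with $|z-z_j|<c_1L^{-1/4}$ are then more than $L^{1/4}$ apart. Since $|z-z_j|\ge c|j\xi|^4$, each contributes at most $C/|j|$ to (17). Together they contribute at most $C/K+CL^{-1/4}\log L$. The other indices contribute at most
$$CL^{1/4}\cdot\frac1L\sum_j|j\xi|^3e^{-c\nu_0|j\xi|^4}\le CL^{1/4}/\nu_0=o(1).\qquad ◇$$

### 3.3 Long waves

The cuts couple the modes $j$ and $j'$ through
$$\Gamma_{j,j'}(n)=\frac1Q\sum_{c\in\mathcal C_n\bmod L}\Theta(c)\,e^{i(j'-j)\xi(c-x_0)-i(\omega_{j'}-\omega_j)n}.$$
In what follows $x_0$ may depend on $L$. We then pass to a subsequence along which it converges modulo $1$. We set $\Theta_{\pm q/2}=0$ if $q$ is odd.

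**Lemma 5** *Fix $j\ne0$ and $j'$. As $L\to\infty$, the mean of $\Gamma_{j,j'}$ over an interval of fixed length in $t$ converges, uniformly in the position of the interval. The limit is $\Theta_0$ if $j'=j$, $\Theta_{\pm q}$ if $(j,j')=\pm(1,-1)$, $\Theta_{\pm q/2}$ if $(j,j')=(\pm1,0)$, and $0$ otherwise.*

**Proof:** By uniform approximation it suffices to replace $\Theta(c)$ with $e^{2\pi iq'(c-x_0)}$. Then
$$\Gamma_{j,j'}(n)=e^{in\vartheta}\,\frac1Q\sum_{m=0}^{Q-1}e^{2\pi im(q'L+j'-j)/Q},$$
where
$$\vartheta=2\pi q'w+(j'-j)\xi(w-a)-(j'^3-j^3)\lambda .$$
By (15), modulo $2\pi$,
$$q\vartheta\equiv\big(2q'+q(j'-j)\big)\,\xi(w-a)-\big(2q'+q(j'^3-j^3)\big)\,\lambda .$$

Now $\xi(w-a)=-2\pi b/Q$ tends to an irrational multiple of $2\pi$, and $\lambda\sim\beta\xi^3$ with $\beta\ne0$. Unless both integer coefficients vanish, we thus have $\operatorname{dist}(\vartheta,2\pi\mathbb Z)\ge c\xi^3$. The partial sums of $e^{in\vartheta}$ are then $O(\xi^{-3})=o(\xi^{-4})$, and the mean tends to zero.

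If both coefficients vanish, then $j'^3-j^3=j'-j$. Either $j'=j$ and $q'=0$, or $j^2+jj'+j'^2=1$. As $j\neq0$, the second case means that $(j,j',q')$ is $\pm(1,-1,q)$ or $\pm(1,0,q/2)$. In all these cases, (15) and $qL\equiv2\pmod Q$ give $\Gamma_{j,j'}\equiv1$. ◇

We now derive the limit equations. To cover the disc as well, we allow a constant background curvature, switched on by $\zeta\in\{0,1\}$. Assume that
$$f^c=(\kappa_c+\zeta\xi^3)\theta^c+O(D_c+\xi^3r_n)\quad(n\ge1),\qquad F_0\le C(\zeta+|A_1^0|), \tag{18}$$
with $r_n\ge0$. For an integer $K_0$, put $M_n=\zeta+\sum_{1\le|j|\le K_0}|A_j^n|$.

**Lemma 6** *There is $K_0$ such that the following holds. Assume (18) and*
$$\|r\|_N\le L^{-1}\big(\|F\|_N+\|M\|_N\big). \tag{19}$$

*(i) For large $L$, $\|F\|_N\le C\|M\|_N$.*

*(ii) Suppose also that $M_0$ and $\|M\|_N$ stay bounded along a sequence $L\to\infty$. Choose time origins $0\le n_L\le N$, and regard the $A_j$ as functions of $t=(n-n_L)\xi^4$. Along a subsequence, for each $j\neq0$, they converge locally uniformly to bounded solutions of*
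$$A_1'=-\alpha A_1+i\mu\Theta_q\overline{A_1}+6\mu\zeta\,\Theta_{q/2},\qquad A_j'=-\alpha j^4A_j\quad(|j|\ge2), \tag{20}$$
*where $\alpha=\alpha(a_0)$.*

**Proof:** With $K=K_0$, (18) gives $F_n\le C_{K_0}M_{n-1}+CG_n+Cr_n$ for $n\ge1$. For large $K_0$, Lemma 4 and (19) allow us to absorb the last two terms. This proves (i).

For (ii), take the Fourier transform of (13):
$$A_j^{n+1}=g(j\xi)e^{i\omega_j}A_j^n+\frac{e^{i\omega_j(n+1)}}L\sum_{c\in\mathcal C_n\bmod L}\ \sum_kf_k^c\,e^{-ij\xi(k-x_0)}. \tag{21}$$
The last term is $O(\xi^4F_n)$. For $j\ne0$, (7) and the Cauchy–Schwarz inequality give $|A_j^n|\le|A_j^0|+C\|F\|_N\le C$. By (8) and (15),
$$g(j\xi)e^{i\omega_j}=1+(-\alpha j^4+i\mu\Theta_0j^3)\xi^4+o(\xi^4).$$
Each $A_j$ is therefore uniformly Hölder continuous of exponent $\frac12$ in $t$. A diagonal subsequence converges for all $j\ne0$.

Fix $j$ and any $K\ge|j|$. Splitting $V^{n-1}$ at the mode $K$ gives $D_c\le\xi^3(2G_n+o(1))$ and
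$$\xi^{-3}\kappa_c=-\frac i6\sum_{1\le|j'|\le K}j'^3A_{j'}^n\,e^{i(j'\xi(c-x_0)-\omega_{j'}n)}+O(G_n)+o(1).$$
In (21) we may replace $k$ by $c$ in the exponential, at a cost $O(|j|\xi^5F_n)$. Since $Q\xi^3/(6L)=\mu\xi^4$, we obtain
$$\frac{A_j^{n+1}-A_j^n}{\xi^4}=(-\alpha j^4+i\mu\Theta_0j^3)A_j^n-i\mu\sum_{1\le|j'|\le K}j'^3\,\Gamma_{j,j'}A_{j'}^n+6\mu\zeta\,\Gamma_{j,0}+R_n .$$
By Lemma 4 and (19), the norm of $R$ on bounded intervals of $t$ is at most $C/K+o(1)$, with $C$ independent of $K$. The single step $n=0$ contributes $o(1)$ to this norm.

Sum over an interval of $t$ and let $L\to\infty$, using Lemma 5 and the uniform convergence of the $A_{j'}$. Then let $K\to\infty$. The terms containing $\Theta_0$ cancel, and $A_{-1}=\overline{A_1}$. This gives (20). ◇

## 4. Lower bounds for the error

### 4.1 Instability of a straight edge

We prove Theorem 1 (i). Since $\Theta$ is real and nonconstant, there is $q\ge1$ with $\Theta_q\ne0$. Take $x_0=0$ and $\zeta=0$, and choose $Q$ so large that
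$$\gamma:=\mu|\Theta_q|-\alpha>0 .$$
Choose a unit complex number $A_*$ with $i\Theta_q\overline{A_*}=|\Theta_q|A_*$. The first equation in (20) is linear over $\mathbb R$. It has the eigenvector $A_*$ with eigenvalue $\gamma$, and the eigenvector $iA_*$ with eigenvalue $-\alpha-\mu|\Theta_q|$.

Take $v^0=\eta\cos(\xi x+\varphi)$, with $\varphi$ such that $A_1^0$ is a positive multiple of $A_*$. The scheme conserves area and commutes with translation by $(L,Q)$, so $V^n$ is $L$-periodic.

Suppose that $e_n\le\varepsilon_L$ for $-1\le n\le N$. If $\varepsilon_L$ is small enough, Lemma 3 gives (18) with $r_n=C_Le_{n-1}^{3/2}$ for $n\geq1$ and $r_0=0$. Every nonzero mode is damped by $S$, so (21) gives $\|e\|_N\le C_L(\|M\|_N+\|F\|_N)$. We can thus fix $\varepsilon_L$, independently of $N$, so that (19) holds.

Define $T_0$ by $e^{\gamma T_0}=3$, and put
$$N_0=\lfloor T_0\xi^{-4}\rfloor,\qquad Z_m=\max_{n\le mN_0}M_n .$$
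We claim that, for all large $L$, all $(a,b)\in U_L$, all $\eta$ and all $m\ge0$,
$$e_n\le\varepsilon_L\ \text{ for }-1\le n\le(m+1)N_0\quad\Longrightarrow\quad Z_{m+1}\ge2Z_m. \tag{22}$$

If not, take a sequence of counterexamples with $L\to\infty$, each with $m$ minimal. Divide $V$, $f$ and $r$ by $Z_m$, which preserves (18) and (19). By minimality, $M_n\le2^{-\nu}$ for $n\le(m-\nu)N_0$. Since (22) fails, $M_n\le2$ for $n\le N:=(m+1)N_0$. So $\|M\|_N$ is bounded, and Lemma 6 applies with $n_L=mN_0$.

After passing to a subsequence, there are two cases.

- If $m$ is constant, the limit starts from a multiple of $A_*$, with all the modes $|j|\ge2$ equal to zero.
- If $m\to\infty$, the limit is bounded on $(-\infty,0]$. Its components with negative eigenvalues must then vanish.

In both cases the limit of $M$ is a multiple of $e^{\gamma t}$. Its maximum over $t\le0$ equals $1$, because $Z_m$ is attained within $N_0$ steps of $n_L$. Its value at $T_0$ is therefore $3$. This contradicts $M_n\le2$ and proves (22).

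Now fix a large $L$. We have $M_n\le C_Le_n$ and $Z_0=\eta/\xi$. By (22), there is a first step $n\le C_L\log(1/\eta)$ with $e_n>\varepsilon_L$. The exact edge stays within $\eta$ of $\ell_n$, so (i) holds with $\varepsilon_0=\varepsilon_L/2$.

The open sets $U_L$ accumulate at $(a_0,b_0)$, and such points are dense. Their union, over all $(a_0,b_0)$ and all large admissible $L$, is open and dense. We take for $\mathcal U$ the intersection of the sets obtained for the three rules. ◇

### 4.2 A smooth domain

We prove Theorem 1 (ii). Start from a bounded smooth domain that agrees with $\{y<sx\}$ in $(-1,3)\times(-1,1)$. For large $j$, choose disjoint intervals $I_j\subset(0,2)$ of length $j^{-2}$. Let $\psi_j$ be rescaled copies of one smooth cutoff, supported in $I_j$ and equal to $1$ on its middle half. Define $\Omega$ by replacing the straight part of the boundary with
$$y=sx+\sum_j2^{-j-j^2}\psi_j(x)\cos(2^j\xi x+\varphi).$$
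The series converges with all its derivatives, so $\Omega$ is $C^\infty$.

Let $h=2^{-j}$. In units of the cell size, the data near the edge over the middle half of $I_j$ are those of part (i), with $\eta=2^{-j^2}$. The step given by (i) satisfies $n\le Cj^2$, so $nh\le T$ for large $j$.

Information travels at most two cells per step, whereas $I_j$ contains about $2^j/j^2$ columns. Near the edge over the middle quarter of $I_j$, the numerical and exact solutions at step $n$ thus coincide with the periodic ones. There, at least one column in every $L$ has an area error larger than $\varepsilon_0h^2$.

There are at least $c/(j^2h)$ such columns, which gives the second bound in (2). Each contains a point of $E^n\triangle\Omega^n$ at distance at least $ch$ from $\partial\Omega^n$, which gives the first. ◇

### 4.3 The disc

We prove Theorem 2. Choose $q$ even with $\Theta_{q/2}\ne0$, and any odd prime $Q>q$. For CC and LVIRA, dropping the remainder in (4) defines a linear recursion
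$$W^{n+1}=(\mathcal I_\sigma W^n)(\cdot-a).$$
It translates quadratics exactly. By (3), each step is bounded in the local supremum norm, uniformly in the position of the cuts.

Start this recursion from $W^0=\xi^3x^3$, and write its values at the integers as $\xi^3S^n(x^3)+V^n$. The defects vanish on quadratics, so $V^n$ is $L$-periodic, with $V^0=0$. The computation in Lemmas 2 and 3 gives (13) and (18) with $\zeta=1$ and $r=0$.

For $n\xi^4\le1$, (21) and Lemma 6 (i) give $M_{n+1}\le1+C\|M\|_n$. By Gronwall's inequality, $M$ is bounded on this interval. Every limit in Lemma 6 (ii), with $n_L=0$, has $A_1(0)=0$ and $A_1'(0)=6\mu\Theta_{q/2}\ne0$. By compactness, there is thus $c>0$ such that
$$\max_{n\le\xi^{-4}}\ \max_k|\Delta V_k^n|\ge c\,\xi \tag{23}$$
for all large $L$, all $(a,b)\in U_L$ and all $x_0$.

Fix such an $L$ and a disc of radius $R$. Take for $\ell_0$ its upper tangent of slope $s$, and put the origin at a grid vertex next to the point of tangency. In cell units, on any fixed window, the disc is $O(h)$-close. Its primitive is
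$$-\kappa x^3+\text{quadratic}+O(h^2),\qquad \kappa=(1+s^2)^{3/2}\frac{h}{6R}.$$
Choose the window to contain the domain of dependence of one period over $\xi^{-4}$ steps. During these steps, Lemma 1 shows that the scheme follows the linear recursion up to $O_{L,R}(h^{3/2})$.

Since $S^n(x^3)=(x-na)^3+\text{const}$, the errors in the column areas are
$$-\kappa\xi^{-3}\Delta V^n+O_{L,R}(h^{3/2}).$$
Returning to the original units and using (23), we find
$$\liminf_{h\to0}\ h^{-2}\max_{nh\le T}d(E^n,\Omega^n)\ge c'L^2/R,$$
with $c'>0$ independent of $L$ and of the disc.

For each integer $m$, take the union of the sets $U_L$ over all $(a_0,b_0)$ and all large admissible $L$ with $c'L^2\ge m$. This union is open and dense. The intersection over $m$ and over the two rules is the required set. ◇

## 5. A limited reconstruction of order 3/2

### 5.1 The limiter

The instability feeds on the response of the normals to small errors in the averages. We weaken this response by tying the normals to a direction computed at a coarser scale. Normals obtained by convolution appear in [13], and a tolerance tied to the mesh size is in the spirit of Shu's limiter [12].

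We now allow any partition of the plane into cells $\omega$ of diameter at most $h$ and area at least $c_0h^2$. Choose a point $x_\omega$ in each cell, and let $\mathcal A_h$ denote cell averaging. Let $\rho\ge0$ be smooth, radial and supported in the unit disc, with $\rho(0)>0$. Put
$$\delta=\sqrt h,\qquad \rho_\delta=\delta^{-2}\rho(\cdot/\delta),\qquad g_\omega=-\nabla(\rho_\delta*\mathcal A_h\chi_E)(x_\omega).$$
Fix $\Lambda\ge0$. In a mixed cell, take the outer normal proposed by any rule. If $g_\omega\ne0$, replace it by a nearest unit vector $\nu_\omega$ satisfying
$$\big|\nu_\omega-g_\omega/|g_\omega|\big|\le\Lambda h .$$
Then place the line so as to match the cell average. We denote this reconstruction by $\mathcal R_h^\Lambda$.

**Theorem 3** *Let $\Omega\subset\mathbb R^2$ be a bounded $C^3$ domain. Let $u$ be a divergence-free field that is continuous and bounded on $\mathbb R^2\times[0,T]$, together with its space derivatives up to order three. Let $\Phi_n$ be its flow from time $nh$ to time $(n+1)h$, and set*
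$$\Omega^0=\Omega,\quad \Omega^{n+1}=\Phi_n(\Omega^n),\qquad E^0=\mathcal R_h^\Lambda\Omega,\quad E^{n+1}=\mathcal R_h^\Lambda\big(\Phi_n(E^n)\big).$$
*Then, for small $h$,*
$$\max_{nh\le T}|E^n\triangle\Omega^n|\le Ch^{3/2},$$
*where $C$ depends only on $\Omega,u,T,\rho,\Lambda$ and $c_0$.*

### 5.2 Accuracy of the normals

Write $\Omega^n=\{\phi<0\}$, where $\phi$ is transported by the flow. We may assume that, uniformly in time, $\phi$ is bounded in $C^3$, the set $\{|\phi|\le c\}$ is bounded, and $|\nabla\phi|\ge c$ on this set. For a set $E$, let $m_\omega$ be the area of $E\triangle\Omega^n$ within the disc $B(x_\omega,2\delta)$.

**Lemma 7** *If $\operatorname{dist}(x_\omega,\partial\Omega^n)\le C_0h$, the limited normal computed from $E$ satisfies*
$$\Big|\nu_\omega-\frac{\nabla\phi}{|\nabla\phi|}(x_\omega)\Big|\le C(h+\delta^{-2}m_\omega).$$

**Proof:** Choose coordinates in which $\Omega^n$ is locally $\{y<Y(x)\}$, with $Y(0)=Y'(0)=0$ and $x_\omega=(0,t)$. Then
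$$\bar g:=-\nabla(\rho_\delta*\chi_{\Omega^n})(x_\omega)=\int\rho_\delta\big(x,t-Y(x)\big)\,(-Y'(x),1)\,dx .$$
The second component is at least $c/\delta$. Replacing $Y$ by its quadratic Taylor polynomial changes the first component by $O(\delta)$ and makes its integrand odd. So the direction of $\bar g$ is within $C\delta^2=Ch$ of $(0,1)$. The same is true of the direction of $\nabla\phi(x_\omega)$.

The function $\mathcal A_h\chi_{\Omega^n}-\chi_{\Omega^n}$ has zero mean on each cell. Its support within $B(x_\omega,2\delta)$ has area $O(h\delta)$. Hence
$$|g_\omega-\bar g|\le C\delta^{-3}m_\omega+Ch\delta^{-4}\cdot h\delta .$$
Finally, $|\nu_\omega-\bar g/|\bar g||\le\Lambda h+2|g_\omega-\bar g|/|\bar g|$, which also holds when $g_\omega=0$. ◇

**Remark 1** *Apply the lemma with $m_\omega=0$ and $\Lambda=0$. It shows that, for large enough $\Lambda$, the limiter does not alter a first order accurate normal computed from exact data. In particular, for small $h$ it preserves exactness on step images.*

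### 5.3 Proof of Theorem 3

We use a weighted area, of the kind employed in [3] to compare two interfaces. Let $\Psi(t)=\max\{-h,\min\{t,h\}\}$ and
$$\mathcal F(E)=\int(\chi_E-\chi_{\Omega^n})\Psi(\phi)=\int_{E\triangle\Omega^n}\min\{|\phi|,h\}.$$
Transport leaves $\mathcal F$ unchanged. We claim that
$$\mathcal F(E)\le h^2\delta\quad\Longrightarrow\quad\mathcal F(\mathcal R_h^\Lambda E)\le(1+Ch)\mathcal F(E)+Ch^4. \tag{24}$$

Put $r=\chi_{\mathcal R_h^\Lambda E}-\chi_E$, which has zero mean on each cell. Only the mixed cells on which $\Psi(\phi)$ is not constant contribute to $\int r\,\Psi(\phi)$. They lie within $Ch$ of $\partial\Omega^n$, so there are at most $C/h$ of them.

On such a cell, Lemma 7 gives an affine function $\ell$, whose gradient is $|\nabla\phi(x_\omega)|\nu_\omega$, such that
$$|\phi-\ell|\le\epsilon_\omega:=Ch(h+\delta^{-2}m_\omega).$$
The reconstruction there is $\{\ell\le t\}$ for some $t$. Thus $r\ge0$ where $\ell<t$, and $r\le0$ where $\ell>t$. The function $r\,(\Psi(\phi)-\Psi(t))$ can therefore be positive only where $|\ell-t|\le\epsilon_\omega$, and it is at most $2\epsilon_\omega$ there. This part of the cell has area at most $Ch\epsilon_\omega$. Summing over the cells gives
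$$\mathcal F(\mathcal R_h^\Lambda E)-\mathcal F(E)\le Ch\sum_\omega\epsilon_\omega^2\le Ch^4+Ch^3\delta^{-4}\sum_\omega m_\omega^2. \tag{25}$$

Let $\mathcal F_\omega$ be the part of $\mathcal F(E)$ that comes from $B(x_\omega,2\delta)$. Splitting this disc at $|\phi|=t$ gives
$$m_\omega\le Ct\delta+\mathcal F_\omega/t\qquad(0<t\le h).$$
Since $\mathcal F_\omega\le h^2\delta$, optimizing in $t$ yields $m_\omega^2\le C\delta\mathcal F_\omega$. Each point belongs to at most $C\delta/h$ of the discs. Hence
$$\sum_\omega m_\omega^2\le C\delta^2h^{-1}\mathcal F(E)=C\mathcal F(E),$$
and (25) gives (24).

Starting from $\mathcal F(\Omega)=0$, induction gives $\mathcal F(E^n)\le Ch^3$ for $nh\le T$. The hypothesis of (24) remains valid for small $h$, because $h^3=o(h^2\delta)$. Splitting at $|\phi|=h^{3/2}$, we conclude that
$$|E^n\triangle\Omega^n|\le Ch^{3/2}+h^{-3/2}\mathcal F(E^n)\le Ch^{3/2}.\qquad ◇$$

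## 6. Conclusions

Exactness on step images, together with second order accuracy on exact data, does not make a reconstruction stable under repetition. For an open dense set of Courant vectors, CC, ELVIRA and LVIRA with exact unsplit transport are at most first order accurate on the class of smooth domains. With the limiter of §5, the same rules have order at least $3/2$ in $L^1$.

These results have four limitations.

1. The growth rate that we establish is of order $L^{-4}$ per step, where $L$ is large and comes from a compactness argument. The resonant sets are thin, and we make no claim for almost every velocity. The results are therefore compatible with second order behavior on practical grids.
2. The lower bounds concern the largest error in time. They do not decide whether the unlimited schemes converge. For the disc we obtain no explicit loss in the exponent, and we do not treat ELVIRA.
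3. Schemes with dimensional splitting reconstruct between the sweeps. They have a different defect and are not covered.
4. The stencil of the limiter grows like $h^{-1/2}$ cells, and Theorem 3 assumes exact transport between reconstructions.
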